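# Output-Sensitive Quantum Algorithms for Minimizing Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of an ordered binary decision diagram (OBDD) depends on the order in which its variables are read. From the truth table of a function of $n$ variables, a minimum OBDD can be found in $O^*(3^n)$ classical time (Friedman and Supowit) or in $O^*(2.77286^n)$ quantum time (Tani). Both algorithms take this long however small the result is. This paper shows that, when the result is small, a quantum computer with quantum random access memory can find it in less time than it takes to read the truth table.

Let $s$ be the minimum OBDD size, which is not known in advance. Given only oracle access to the function, our first algorithm produces a minimum OBDD and its variable ordering in $O^*(1.784^n s^3)$ time, with exponentially small error probability. For $s\le 2^{n/20}$ this is $O(1.98^n)$. Every classical algorithm needs $\Omega(2^n)$ queries on the same class of functions, so the speedup is unconditional. Our second algorithm produces an OBDD of size $O(ns^4)$ in $O^*(2^{n/2}s^{O(1)})$ time, and the factor $2^{n/2}$ is optimal. We also give a classical randomized algorithm for exact minimization that runs in $O^*(\min\{2^ns^3,\sqrt{6^ns}\})$ time.

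## 1 Introduction

### 1.1 Background

**Ordered binary decision diagrams.** OBDDs are a standard representation of Boolean functions in hardware design, verification and combinatorial optimization [10]. Once a small OBDD for a function is available, many otherwise hard questions about the function become easy. Obtaining one requires a good variable ordering, since the size may be linear under one ordering and exponential under another. Finding the best ordering is NP-hard even when the input is already an OBDD [8].

Friedman and Supowit [15] solved the problem in $O^*(3^n)$ time by dynamic programming over the subsets of the $n$ variables. Here $O^*(\cdot)$ hides a factor polynomial in $n$. Tani [26] gave a quantum algorithm that takes $O^*(2.77286^n)$ time.

**The truth-table barrier.** Both algorithms start from the full truth table. If the function is given by a circuit, they tabulate it first. Tani asked whether his bound can be improved. He also noted that $\Omega(2^n)$ is a worst-case lower bound even for quantum algorithms, because the output determines every bit of the table, and he asked whether this lower bound can be raised. No classical lower bound comes near $2.77286^n$, so it also remained possible that quantum computers have no real advantage for this problem.

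The quantum lower bound relies on functions whose OBDDs are about as large as their truth tables. OBDDs are used for functions that they compress. It is therefore natural to measure the running time in terms of both $n$ and the size of the answer, and to ask whether the truth table must be read when the answer is small.

### 1.2 Our Results

The input is an oracle for $f\colon\{0,1\}^n\to\{0,1\}$. The oracle may be a truth table held in memory, or any representation that can be evaluated in time polynomial in $n$, such as a polynomial-size circuit or an OBDD of any size. As in [26], our quantum algorithms assume quantum random access memory (QRAM).

We write $s=s(f)$ for the minimum size of an OBDD for $f$ over all variable orderings. The algorithms are not told $s$. In the next four statements, the output and the running time are as claimed with probability $1-2^{-\Omega(n^2)}$.

**Theorem 1.** *There exists a quantum algorithm in the QRAM model that, given an oracle for $f$, produces a minimum OBDD for $f$ and its variable ordering in $O^*(1.784^n s^3)$ time. In particular, the time is $O(1.98^n)$ whenever $s\le 2^{n/20}$.*

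If a polynomial loss in size is acceptable, the exponential factor drops to that of a single Grover search.

**Theorem 2.** *There exist an absolute constant $c$ and a quantum algorithm in the QRAM model that, given an oracle for $f$, produces an OBDD for $f$ of size $O(ns^4)$ in $O^*(2^{n/2}s^c)$ time.*

This OBDD agrees with $f$ on every input. Our proof gives $c=170$, which we have not tried to optimize. The OBDD can answer all further queries to $f$, so running Theorem 1 on it gives the following.

**Corollary 3.** *A quantum algorithm in the QRAM model produces a minimum OBDD for $f$ with $O^*(2^{n/2}s^c)$ queries, in $O^*(1.784^ns^3+2^{n/2}s^c)$ time.*

Related ideas improve the classical bound when $s$ is not too large.

**Theorem 4.** *There exists a classical randomized algorithm that, given an oracle for $f$, produces a minimum OBDD for $f$ and its variable ordering in $O^*(\min\{2^ns^3,\sqrt{6^ns}\})$ time.*

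The following lower bounds hold even if only the ordering has to be output.

**Theorem 5.** *Consider oracle algorithms that succeed with probability at least $2/3$.*

1. *Finding an optimal ordering for every $f$ with $s(f)\le n+3$ requires $\Omega(2^n)$ queries classically and $\Omega(2^{n/2})$ queries quantumly.*
2. *Let $d\ge 2$ be a constant. Finding an ordering with OBDD size at most $n^d$, for every $f$ with $s(f)\le 2n$, requires $2^n/n^{O(1)}$ queries classically and $2^{n/2}/n^{O(1)}$ queries quantumly.*

For functions that have polynomial-size OBDDs, the oracle complexities are therefore as follows, up to polynomial factors.

| Task | Classical time | Quantum queries | Quantum time |
|---|---|---|---|
| Find a polynomial-size OBDD | $2^n$ (tight) | $2^{n/2}$ (tight) | $2^{n/2}$ (tight) |
| Find a minimum OBDD | $2^n$ (tight) | $2^{n/2}$ (tight) | at most $1.784^n$ |

To our knowledge, Theorems 1 and 5 give the first unconditional quantum speedup in running time for OBDD minimization. The separation concerns oracle or truth-table input. We prove no lower bound for circuit input.

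Our bounds do not improve the worst case over all functions. Theorem 4 improves on $3^n$ for $s\le 1.49^n$ and, although classical, on Tani's quantum bound for $s\le 1.28^n$. For $s\ge1.29^n$, Tani's bound is smaller than ours.

### 1.3 Technical Outline

An ordering is a chain of subsets from $\emptyset$ to $[n]$, and the OBDD size is a sum of costs along the chain. A cheapest chain can be found in $O^*(1.784^n)$ quantum time if the costs are easy to compute [2, 12]. Here the cost at a set $S$ counts distinct subfunctions obtained by fixing the variables in $S$. There are at most $s$ of them along an optimal chain, but each has an exponentially long truth table. Comparing two of them by Grover search takes $2^{n/4}$ time at the middle level, and $1.784\cdot2^{1/4}>2$. Random sampling does not suffice, since two subfunctions may differ at a single point.

We therefore first learn an exact representation of $f$ on which subfunctions can be compared quickly. Arrange the truth table as a matrix whose rows are the assignments to $S$. If $S$ is a prefix of an optimal ordering, the matrix has rank at most $s$. We need not identify that prefix. *Any* set of low rank expresses $f$ through at most $s$ subfunctions, and these again have small OBDDs. We can thus commit to the first such set that we find, and the costs of successive searches add. Two rounds write $f$ as a sum of $s^2$ products of small tables, which gives Theorem 1.

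For Theorem 2 this is too slow, because verifying a single factorization already takes $2^{n/2}$ time. We instead accept a factorization with up to $2^{n/4}$ errors, which is cheaper to verify. Listing that many arbitrary errors would take $2^{5n/8}$ time. Our main observation is that the errors inherit low rank along the unknown optimal ordering. As a result they form only $s^{O(1)}$ clusters, each connected by steps that change at most $\lceil n/25\rceil$ bits. One Grover search per cluster, followed by local search, finds them all.

Finally, we construct the ordering greedily in a constant number of blocks. Committing to a block increases the width of the diagram by a factor of $O(s)$, so no block has to be revised.

### 1.4 Related Work

Ambainis et al. [1] introduced quantum speedups of dynamic programming over subsets, obtaining base $1.817$ for general vertex ordering problems. Dallant [12] combined quantum search with set systems that contain many chains [19, 13, 18, 2]. We use his method in Lemma 11, and the constant $1.784$ comes from this line of work. Smaller bases are known for problems with more structure, such as the traveling salesman problem [1, 22]. Tan [25] obtained subexponential algorithms for several graph ordering problems from the recently announced refutations of the Exponential Time Hypothesis. Those algorithms work on explicit constraints and do not affect oracle lower bounds.

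Pruned and top-down versions of the Friedman–Supowit algorithm are used in practice [17, 14]. Comparing functions by evaluating their multilinear polynomials at a random point is due to Blum, Chandra and Wegman [7]. Section 2.3 combines these two known ideas. Output-efficient conversion of a given diagram to a *prescribed* ordering appears in [21].

OBDDs with a known ordering can be learned from membership and equivalence queries [3, 16]. For an unknown ordering, Kothari's oracle identification algorithm [20] identifies $f$ with $O^*(\sqrt{2^ns})$ quantum queries. It maintains the set of all candidate functions, so a direct implementation takes time exponential in $s$. Thus the query bound in Corollary 3 is not new by itself. What is new is attaining it within the stated time.

The elimination procedure of Section 3.1 is a finite-field form of adaptive cross approximation [4]; see [23] for tensors with a known ordering. Bhargava, Dutta, Ghosh and Tengse [6] study order finding for the algebraic analog of OBDDs by rank tests. In that setting a polynomial can be evaluated at arbitrary field elements. From a Boolean oracle, one such evaluation involves the whole truth table. We use a rank test of this kind only for Theorem 4. Trading approximation for time by exhaustive search within blocks is a familiar idea in exponential-time approximation [11].

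### 1.5 Organization

Section 2 fixes notation and collects the basic tools. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Section 5 proves Theorems 4 and 5. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Basic Terminology

We identify variables with their indices in $[n]=\{1,\dots,n\}$ and assume that $n$ is sufficiently large. Sums of Boolean functions and ranks of Boolean matrices are taken over $\mathbb F_2$.

Let $g$ be a Boolean function with variable set $V$. Its *support* is $g^{-1}(1)$. For $S\subseteq V$ and $a\in\{0,1\}^S$, the *subfunction* $g|_a$ is the function of $V\setminus S$ obtained by substituting $a$. Let $M_S(g)$ be the matrix with entries $g(a,y)$, whose rows are indexed by $a\in\{0,1\}^S$ and whose columns are indexed by $y\in\{0,1\}^{V\setminus S}$. Its rows and its columns are subfunctions of $g$. Define

$$
w_g(S)=\text{the number of distinct rows of }M_S(g),\qquad \operatorname{rk}_g(S)=\operatorname{rank}M_S(g).
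$$

Clearly $\operatorname{rk}_g(S)\le w_g(S)$. We abbreviate $w_f$ to $w$.

The binary entropy function satisfies $H(1/6)<2/3$ and $H(1/25)<1/4$. Hence

$$
\binom{n}{\lceil n/6\rceil}=O(2^{2n/3}),\qquad \sum_{i\le\lceil n/25\rceil}\binom ni=O(2^{n/4}). \tag{1}
$$

A probability is *negligible* if it is $2^{-\Omega(n^2)}$. We freely take union bounds over $2^{O(n)}$ such events.

### 2.2 Ordered Binary Decision Diagrams

An *ordering* $\pi=(\pi[1],\dots,\pi[n])$ lists the variables from the first read to the last read. This is the reverse of the convention in [15, 26]. Its *prefixes* are the sets $P_k=\{\pi[1],\dots,\pi[k]\}$ for $0\le k\le n$.

An OBDD with ordering $\pi$ is a rooted directed acyclic graph with terminals $0$ and $1$. Each other node is labeled with a variable and has a $0$-edge and a $1$-edge. The labels along every path form a subsequence of $\pi$. An input selects a path from the root to the terminal that gives its function value. The *size* is the number of non-terminal nodes plus two.

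Let $\mathcal B(f,\pi)$ be the smallest OBDD for $f$ with ordering $\pi$, so that $s=\min_\pi|\mathcal B(f,\pi)|$. For $i\notin S$, let $\mathsf{Cost}(S,i)$ be the number of distinct rows of $M_S(f)$ that depend on $x_i$.

**Lemma 6** ([10, 15, 24]). *For every ordering $\pi$,*

$$
|\mathcal B(f,\pi)|=2+\sum_{k=1}^n\mathsf{Cost}(P_{k-1},\pi[k]),
$$

*and $w(P_k)\le|\mathcal B(f,\pi)|$ for every $k$.*

We also need two elementary inequalities.

**Lemma 7.**

1. *If $g'$ is a subfunction of $g$ with variable set $V'$, then $w_{g'}(S\cap V')\le w_g(S)$ and $\operatorname{rk}_{g'}(S\cap V')\le\operatorname{rk}_g(S)$.*
2. *For all $U,P\subseteq[n]$, we have $w(U\cup P)\le w(U)\,w(P)$.*

*Proof.* Item 1 holds because $M_{S\cap V'}(g')$ is a submatrix of $M_S(g)$. For item 2, fix the variables in $U$ first. This gives one of $w(U)$ subfunctions. By item 1, each of them yields at most $w(P)$ subfunctions when $P\setminus U$ is fixed. ∎

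### 2.3 Dynamic Programming with Fingerprints

Let $\widetilde g$ be the multilinear polynomial over $\mathbb F_2$ that agrees with $g$:

$$
\widetilde g(z)=\sum_{x\in g^{-1}(1)}\ \prod_{i:\,x_i=1}z_i\prod_{i:\,x_i=0}(1+z_i). \tag{2}
$$

The map $g\mapsto\widetilde g$ preserves sums. It also preserves products of functions with disjoint variable sets.

Let $\mathbb F$ be the field with $2^{n^2}$ elements, and choose $r\in\mathbb F^n$ uniformly at random. The *fingerprint* of $a\in\{0,1\}^S$ is $\widetilde f(a,r_{[n]\setminus S})$. By the Schwartz–Zippel lemma, two assignments to $S$ with different subfunctions have the same fingerprint with probability at most $n/|\mathbb F|$. There are at most $5^n$ pairs to consider over all $S$. Ignoring an event of negligible probability, we assume from now on that fingerprints at the same set are equal exactly when the subfunctions are equal.

A *chain* from $U$ to $S$ is a sequence of sets that starts at $U$, ends at $S$, and adds one element at each step. Its cost is the sum of $\mathsf{Cost}$ over the steps. It is *$B$-bounded* if every member $T$ satisfies $w(T)\le B$. A list of *representatives* for $S$ contains one assignment for each distinct row of $M_S(f)$.

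**Lemma 8.** *Let $\mathcal F\subseteq2^{[n]}$ be given as a list, and let $B\le 2^{O(n)}$. Let $U\in\mathcal F$ satisfy $w(U)\le B$ and be given with its representatives. Suppose that a fingerprint at $S$ can be computed in time $\tau_S$. Then, in deterministic time $O^*(B\sum_{S\in\mathcal F}\tau_S)$, one can find all sets reachable from $U$ by a $B$-bounded chain in $\mathcal F$. For each of them, one also obtains a cheapest such chain and a list of representatives.*

*Proof.* Process the sets in order of cardinality. Let $S$ be reachable, and let $i\notin S$ with $S\cup\{i\}\in\mathcal F$. Extend each representative of $S$ by $x_i=0$ and by $x_i=1$, and compute the at most $2B$ fingerprints.

The number of representatives whose two extensions have different fingerprints is $\mathsf{Cost}(S,i)$. Sorting the extensions by fingerprint and removing duplicates gives representatives for $S\cup\{i\}$. If there are more than $B$, discard this set. Otherwise, update its cheapest chain. Each set is reached from at most $n$ predecessors, which gives the time bound. ∎

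A chain from $\emptyset$ to $[n]$ is an ordering $\pi$, and the same computation builds $\mathcal B(f,\pi)$. Create a node for each representative along the chain, and direct its edges according to the fingerprints of its extensions. The fingerprints at $[n]$ are the terminal values. Finally, bypass every node whose two edges have the same destination.

We will often precompute the *subcube table* of a function $\phi$ with $m$ variables. It holds the values of $\widetilde\phi$ on $\prod_i\{0,1,r_i\}$. An entry with $z_i=r_i$ equals $(1+r_i)$ times the entry with $z_i=0$ plus $r_i$ times the entry with $z_i=1$. The subcube table can therefore be built from the truth table in $O^*(3^m)$ time.

### 2.4 Quantum Computation

In the QRAM model, memory can be read and written at addresses held in superposition, with overhead logarithmic in the memory size. A classical computation can thus be run coherently with overhead polynomial in $n$. The only quantum tool we need is the following.

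**Lemma 9** (Amplitude Amplification [9]). *Let $A$ be a randomized or quantum procedure that runs in time $\tau$ and either fails or succeeds with an output. For any given $p\in(0,1]$, there is a quantum procedure $A'$ that runs in $O^*(\tau/\sqrt p)$ time and has these properties.*

1. *If $A$ succeeds with probability at least $p$, then $A'$ fails with probability at most $2^{-n^2}$. If $A$ never succeeds, neither does $A'$.*
2. *Conditioned on success, $A$ and $A'$ have the same output distribution.*

Apply this with $p=t/2^m$ to the procedure that tests a predicate at a random point of $\{0,1\}^m$. We call the result a *search with threshold $t$*. It makes $O^*(\sqrt{2^m/t})$ tests and returns only true solutions. If there are at least $t$ solutions, it fails with probability at most $2^{-n^2}$.

### 2.5 Guessing the Size

It suffices to design algorithms that receive an integer $W$ with the promise

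$$
s\le W\le2^{n+1}. \tag{3}
$$

To remove the promise, try $W=2,4,8,\dots,2^{n+1}$, stopping each run at its time bound. Accept the first output that is an OBDD of size at most $W$ and agrees with $f$. For Theorem 2, use the size limit $nW^4+2$ instead. Agreement is tested by a search with threshold $1$ in $O^*(2^{n/2})$ time, or classically in $O^*(2^n)$ time.

Except with negligible probability, a correct OBDD is accepted at some $W<2s$. In exact minimization, acceptance implies $s\le W$. The promise then held in the accepted run, so its output is minimum.

In the descriptions of the algorithms we assume (3) and fix an optimal ordering $\pi^*$, which is used only in the analysis. Let $g$ be any subfunction of $f$, and order its variables as in $\pi^*$. By Lemmas 6 and 7,

$$
\operatorname{rk}_g(P)\le w_g(P)\le W\quad\text{for every prefix }P\text{ of this order}. \tag{4}
$$

## 3 Quantum Algorithm with Factorization

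We first reduce exact minimization to computing fingerprints. A family of subsets *supports* an ordering if it contains all of its prefixes.

**Theorem 10** (Andoni, Dallant, Kozma and Yu [2]). *There are an integer $m$ and a family $\mathcal G\subseteq2^{[m]}$ that supports a fraction $\rho>0$ of the orderings of $[m]$, where $|\mathcal G|^2/\rho<3.182^m$.*

**Lemma 11** (following Dallant [12]). *If every fingerprint can be computed deterministically in time $\tau$, then a minimum OBDD can be found in $O^*(1.784^nW\tau)$ quantum time, with negligible error probability.*

*Proof.* Divide $[n]$ into $b=\lfloor n/m\rfloor$ groups of size $m$ and fewer than $m$ leftover variables. On each group, place an independent copy of $\mathcal G$ with a uniformly random labeling. Let $\mathcal F$ consist of the sets whose intersection with every group belongs to that group's copy. Then $|\mathcal F|=O(|\mathcal G|^b)$, and $\mathcal F$ supports $\pi^*$ with probability $\rho^b$.

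Fix a threshold $\theta$. Consider the procedure that draws $\mathcal F$, runs Lemma 8 with $U=\emptyset$ and $B=W$, and succeeds if it finds a chain to $[n]$ of cost at most $\theta-2$. It never succeeds if $\theta<s$. If $\theta\ge s$, it succeeds with probability at least $\rho^b$, since the chain of $\pi^*$ is $W$-bounded. Amplifying it takes time

$$
O^*\big(\rho^{-b/2}|\mathcal G|^b\,W\tau\big)=O^*\big(3.182^{n/2}W\tau\big)=O^*(1.784^nW\tau).
$$

Binary search on $\theta$ completes the proof. ∎

**Remark 1.** Theorem 10 is needed only for the value of the constant. Following [19], split $[26]$ into two halves, and let $\mathcal G$ consist of the subsets and the supersets of the first half. Then $|\mathcal G|=2^{14}-1$ and $\rho=1/\binom{26}{13}$. This family already gives Theorem 1's general bound with base $1.982<2$.

### 3.1 Factorization Lemma

Let $g$ be a subfunction of $f$, and let $S$ be a set of its variables. The following procedure performs Gaussian elimination on $M_S(g)$, finding pivots by quantum search. It stores assignments $a_1,\dots,a_q\in\{0,1\}^S$ and truth tables of functions $\phi_1,\dots,\phi_q$ of $S$. These define the *residual*

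$$
h(a,y)=g(a,y)+\sum_{j=1}^q\phi_j(a)\,g(a_j,y), \tag{5}
$$

which is evaluated through the oracle whenever it is needed.

> **Procedure** $\mathsf{Split}(g,S,t)$
>
> 1. Set $q\leftarrow0$.
> 2. Search with threshold $t$ for a point $(a^*,y^*)$ with $h(a^*,y^*)=1$. If none is found, succeed and return $S$ and $(a_j,\phi_j)_{j\le q}$.
> 3. If $q=W$, fail.
> 4. Tabulate $u(a)=h(a,y^*)$, and record $\lambda_j=\phi_j(a^*)$ for $j\le q$.
> 5. Set $\phi_j\leftarrow\phi_j+\lambda_ju$ for $j\le q$. Set $a_{q+1}\leftarrow a^*$ and $\phi_{q+1}\leftarrow u$. Increase $q$ by one and go to step 2.

**Lemma 12** (Factorization). *Let $g$ be a subfunction of $f$ with $m$ variables, and let $0\le k\le m$ and $1\le t\le2^m$. In quantum time*

$$
O^*\left(\sqrt{\tbinom mk}\;W^2\left(\sqrt{2^m/t}+2^k\right)\right),
$$

*and with negligible error probability, one can find a set $S$ of $k$ variables and data $(a_j,\phi_j)_{j\le q}$ with $q\le W$ such that:*

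1. *the support of the residual (5) has fewer than $t$ points;*
2. *each $\phi_j$ is a sum of at most $W$ columns of $M_S(g)$.*

*Proof.* Steps 4 and 5 replace $h$ by

$$
h'(a,y)=h(a,y)+h(a,y^*)\,h(a^*,y).
$$

The rows of $M_S(h')$ lie in the row space of $M_S(h)$ and vanish in column $y^*$. Row $a^*$ of $M_S(h)$ does not vanish there. Hence each update lowers the rank, and $\mathsf{Split}$ never fails if $\operatorname{rk}_g(S)\le W$.

By (5), the function $u$ is the column $g(\cdot,y^*)$ plus a linear combination of the current $\phi_j$. By induction, all $\phi_j$ lie in the span of the $q$ pivot columns. This proves item 2.

One evaluation of $h$ takes $O^*(W)$ time. There are at most $W+1$ searches, and at most $W$ updates of cost $O^*(W2^k)$ each. Thus $\mathsf{Split}$ takes $O^*(W^2(\sqrt{2^m/t}+2^k))$ time. It can succeed while violating item 1 only if a search misses at least $t$ solutions. This has probability at most $(W+1)2^{-n^2}$.

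Now run $\mathsf{Split}$ on a uniformly random set $S$ of size $k$. By (4), at least one such set has rank at most $W$. The success probability is therefore at least $1/\binom mk$. Conditioned on success, item 1 is violated with probability at most $\binom mk(W+1)2^{-n^2}$, which is negligible. Lemma 9 gives the claim. ∎

### 3.2 Exact Minimization

*Proof of Theorem 1.* Apply Lemma 12 to $f$ with $k=\lceil n/6\rceil$ and $t=1$. By (1), this takes $O^*(2^{n/3}\cdot2^{n/2}W^2)$ time. The residual is zero, so

$$
f=\sum_{j\le q}\phi_j\cdot f|_{a_j},\qquad q\le W.
$$

Each $f|_{a_j}$ has $m\le5n/6$ variables. Apply Lemma 12 to each of them separately, with $k=\lfloor m/2\rfloor$ and $t=1$. Each application takes $O^*(2^mW^2)$ time. After $O^*(2^{5n/6}W^3)$ time in total, we have

$$
f=\sum_{\ell=1}^{L}\alpha_\ell\,\beta_\ell\,\gamma_\ell,\qquad L\le W^2.
$$

For each $\ell$, the variable sets of the three factors partition $[n]$, and each has size at most $5n/12+1$. The partition may depend on $\ell$. Every factor is either a stored truth table or a subfunction of $f$, which we tabulate by queries.

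Build the subcube tables of all factors, in $O^*(3^{5n/12}W^2)$ time. Since

$$
\widetilde f=\sum_\ell\widetilde\alpha_\ell\,\widetilde\beta_\ell\,\widetilde\gamma_\ell,
$$

any fingerprint can now be computed from $3L$ table entries, in time $\tau=O^*(W^2)$. Lemma 11 then finds a minimum OBDD in $O^*(1.784^nW^3)$ time. This dominates the earlier steps, because $2^{5/6}<1.782$ and $3^{5/12}<1.581$. Section 2.5 replaces $W$ by $s$.

The last assertion of the theorem follows from $1.784\cdot2^{3/20}<1.98$. ∎

**Remark 2.** Theorem 1 also holds for zero-suppressed BDDs, with $s$ the minimum size in that model. Lemma 6 remains true for them if $\mathsf{Cost}(S,i)$ counts the distinct rows whose restriction to $x_i=1$ is not identically zero. Except with negligible probability, these are exactly the rows whose extension by $x_i=1$ has a nonzero fingerprint. Apart from this count, only the final reduction rule changes.

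## 4 Quantum Algorithm with Error Correction

Throughout this section, let

$$
k=\lceil n/25\rceil,\qquad t=2^{\lceil n/4\rceil}.
$$

By (1), Lemma 12 with these parameters takes time

$$
O^*(2^{n/8}\cdot2^{3n/8}\,W^2)=O^*(2^{n/2}W^2). \tag{6}
$$

It leaves a residual with fewer than $t$ nonzero entries, which we must locate.

### 4.1 Connectivity Lemma

Call two points *adjacent* if their Hamming distance is at most $k$.

**Lemma 13** (Connectivity). *Let $g$ be a subfunction of $f$, and let $h$ be a residual of $g$ produced by Lemma 12. The graph induced by adjacency on the support of $h$ has at most $(2W^6)^{25}$ connected components.*

*Proof.* Order the variables of $g$ as in $\pi^*$, and divide them into consecutive intervals $I_1,\dots,I_d$ of size at most $k$, with $d\le25$. Fix one interval $I$, and let $P$ be the prefix before it.

We first show that $\operatorname{rk}_g(I)\le W^2$. For a row $u$ of $M_P(g)$ and a row $v$ of $M_{P\cup I}(g)$, let $\chi_{u,v}$ be the indicator function of $\{b\in\{0,1\}^I: u|_b=v\}$. By (4), there are at most $W^2$ such functions. A column of $M_I(g)$ is indexed by an assignment $a$ to $P$ and an assignment $y$ to the variables after $I$. With $u=g|_a$, this column equals

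$$
\sum_v v(y)\,\chi_{u,v},
$$

where $v$ ranges over the distinct rows of $M_{P\cup I}(g)$. Thus the functions $\chi_{u,v}$ span all columns.

Next we bound $\operatorname{rk}_h(I)$. By (5) and item 2 of Lemma 12, $h$ is the sum of $g$ and at most $W^2$ products $g'g''$. In each product, $g'$ and $g''$ are subfunctions of $g$ with complementary variable sets $V'$ and $V''$. Up to reordering rows and columns,

$$
M_I(g'g'')=M_{I\cap V'}(g')\otimes M_{I\cap V''}(g'').
$$

By Lemma 7, both factors have rank at most $W^2$. Hence

$$
\operatorname{rk}_h(I)\le W^2+W^2\cdot W^4\le2W^6.
$$

For each $i$, choose $C_i\subseteq\{0,1\}^{I_i}$ indexing a basis of the row space of $M_{I_i}(h)$. Then $|C_i|\le2W^6$. Let $x$ be a point of the support. The column of $M_{I_i}(h)$ containing $x$ is nonzero, so some basis row is nonzero in that column. We can therefore replace the part of $x$ in $I_i$ by a member of $C_i$ and remain in the support. This changes at most $k$ bits.

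Doing so for $i=1,\dots,d$ in turn gives a walk within the support from $x$ to $C_1\times\dots\times C_d$. Every component thus meets this set, which has at most $(2W^6)^{25}$ points. ∎

Adjacency does not depend on $\pi^*$, so an algorithm can explore the components without knowing the intervals.

**Lemma 14.** *Let $g$ be a subfunction of $f$ with more than $n/4$ variables. In $O^*(2^{n/2}W^{151})$ quantum time, and with negligible error probability, one can find an exact identity*

$$
g=h+\sum_{j\le q}\phi_j\cdot g|_{a_j},\qquad q\le W. \tag{7}
$$

*Here the $a_j$ are assignments to a set $S$ of $k$ variables, the $\phi_j$ are truth tables on $S$, and $h$ is given by a list of its fewer than $t$ support points.*

*Proof.* Apply Lemma 12 in time (6). It remains to list the support of $h$. Start with an empty list, and search with threshold $1$ for a support point that is not on it. If one is found, add its whole component by breadth-first search, evaluating $h$ at every point adjacent to a newly listed point. Repeat until the quantum search finds nothing.

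By Lemma 13, there are $O(W^{150})$ quantum searches, each taking $O^*(2^{n/2}W)$ time. By (1), each point has $O(2^{n/4})$ neighbors. All the breadth-first searches together therefore take $O^*(t\,2^{n/4}W)=O^*(2^{n/2}W)$ time. ∎

**Lemma 15.** *In $O^*(2^{n/2}W^{169})$ quantum time, and with negligible error probability, one can build a classical data structure that computes any fingerprint deterministically in $O^*(2^{n/4}W^{19})$ time.*

*Proof.* Apply Lemma 14 to $f$, and then recursively to each subfunction $g|_{a_j}$ that appears. Once a subfunction has at most $n/4$ variables, read its truth table instead.

Each level removes $k\ge n/25$ variables, so the recursion has depth at most $19$. Every node has at most $W$ children. Hence Lemma 14 is applied $O(W^{18})$ times, and $O(W^{19})$ truth tables are read. This gives the construction time.

The structure stores $O(W^{19})$ functions explicitly: the residuals, the $\phi_j$, and the truth tables at the leaves. Each has $O(2^{n/4})$ support points, so (2) evaluates its polynomial at any point in $O^*(2^{n/4})$ time. By (7),

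$$
\widetilde g=\widetilde h+\sum_j\widetilde\phi_j\cdot\widetilde{g|_{a_j}}.
$$

Applying this identity from the leaves upward evaluates $\widetilde f$ within the claimed time. ∎

### 4.2 The Final Algorithm

The next lemma shows that any prefix of small width can be extended, even if it belongs to no optimal ordering.

**Lemma 16** (Extension). *Let $w(U)\le W^{j-1}$ and $\ell\le n-|U|$. There is a set $J\subseteq[n]\setminus U$ of size $\ell$ such that some chain from $U$ to $U\cup J$ is $W^j$-bounded.*

*Proof.* Add the first $\ell$ variables outside $U$ in the order $\pi^*$. Every set on this chain has the form $U\cup P$ for a prefix $P$ of $\pi^*$. By Lemma 7 and (4), $w(U\cup P)\le W^{j-1}\cdot W$. ∎

We use the lemma in two passes. The first produces some OBDD of size polynomial in $n$ and $W$, which makes fingerprints cheap. The second can then afford larger blocks.

> **Algorithm** $\mathsf{Compile}(f,W)$
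>
> 1. Build the data structure of Lemma 15.
> 2. Set $U\leftarrow\emptyset$. For $j=1,2,\dots$, until $U=[n]$:
>    - Let $\ell=\min\{k,n-|U|\}$.
>    - Run Lemma 8 from $U$, with $B=W^j$, on all supersets of $U$ with at most $\ell$ additional elements.
>    - Replace $U$ by any reachable set with exactly $\ell$ additional elements, and record the chain.
> 3. Build the OBDD for the concatenation of the recorded chains. Use it for all further fingerprints.
> 4. Reset $U\leftarrow\emptyset$. For $j=1,2,3$:
>    - Amplify the following procedure. Choose a random $J\subseteq[n]\setminus U$ of size $\lceil n/6\rceil$. Run Lemma 8 from $U$, with $B=W^j$, on all sets between $U$ and $U\cup J$. Succeed if $U\cup J$ is reachable.
>    - Replace $U$ by $U\cup J$, and record the chain.
> 5. Run Lemma 8 from $U$, with $B=W^4$, on all supersets of $U$. Output the OBDD for the ordering found in steps 4 and 5.

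*Proof of Theorem 2.* In each pass, $w(U)\le W^{j-1}$ holds at the start of round $j$. By Lemma 16, every round has a solution, including step 5, which is round $4$ of the second pass.

Step 1 takes $O^*(2^{n/2}W^{169})$ time. Step 2 has at most $25$ rounds, each on a family of $O(2^{n/4})$ sets. By Lemmas 8 and 15, it takes time

$$
O^*\big(2^{n/4}\cdot W^{25}\cdot2^{n/4}W^{19}\big)=O^*(2^{n/2}W^{44}).
$$

This also bounds the time of step 3, whose OBDD has size at most $nW^{25}+2$.

To evaluate $\widetilde f(z)$ on that OBDD, work upward from the terminals. A node labeled $x_i$ whose children have values $v_0$ and $v_1$ receives the value $(1+z_i)v_0+z_iv_1$. No variable repeats on a path, so this computes the multilinear polynomial of $f$. A fingerprint now takes $O^*(W^{25})$ time.

In step 4, one trial takes $O^*(2^{n/6}W^{28})$ time and succeeds with probability at least $1/\binom n{\lceil n/6\rceil}$. By (1) and Lemma 9, each round takes $O^*(2^{n/3}\cdot2^{n/6}W^{28})$ time. At most $n/2$ variables remain for step 5, which therefore takes $O^*(2^{n/2}W^{29})$ time.

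Every prefix $P$ of the final ordering satisfies $w(P)\le W^4$. By Lemma 6, the output has size at most $nW^4+2$. Section 2.5 completes the proof. ∎

## 5 Classical Algorithms and Lower Bounds

### 5.1 Classical Algorithms

*Proof of Theorem 4.* We give two algorithms and, for each $W$, run the one with the smaller bound. Each prepares fingerprints and then applies Lemma 8 with $\mathcal F=2^{[n]}$, $U=\emptyset$ and $B=W$. The chain of $\pi^*$ is $W$-bounded, so the result is optimal.

*The bound $2^nW^3$.* Choose independent random points $u^0,\dots,u^W,v^0,\dots,v^W\in\mathbb F^n$. For $S\subseteq[n]$, define

$$
N_S[i,j]=\widetilde f\big(u^i_S,\,v^j_{[n]\setminus S}\big),\qquad0\le i,j\le W.
$$

For fixed $i$ and $j$, the vector of these values over all $S$ is obtained from the truth table by a Kronecker product of $n$ matrices of size $2\times2$. Applying them one at a time takes $O^*(2^n)$ time. Thus all the matrices $N_S$ and their determinants can be computed in $O^*(2^nW^3)$ time.

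By (2), $N_S$ is obtained by multiplying $M_S(f)$ on the left and on the right by matrices over $\mathbb F$. It is therefore singular if $\operatorname{rk}_f(S)\le W$. Otherwise, suitable Boolean values of the points select a nonsingular submatrix of $M_S(f)$. In that case $\det N_S$ is a nonzero polynomial of degree at most $n(W+1)$ in the chosen points, and it vanishes with negligible probability.

By (4), we thus find a set $S$ of size $\lfloor n/2\rfloor$ with $\operatorname{rk}_f(S)\le W$. In $O^*(2^nW)$ time, Gaussian elimination writes $f$ as a sum of at most $W$ products of a function of $S$ and a function of its complement. Their subcube tables take $O^*(3^{n/2}W)$ time to build. Each fingerprint then costs $O^*(W)$, and Lemma 8 takes $O^*(2^nW^2)$ time.

*The bound $\sqrt{6^nW}$.* If $3^n<\sqrt{6^nW}$, run the Friedman–Supowit algorithm instead. Otherwise, let $m\le n$ be the least nonnegative integer with $3^m2^{n-m}\ge\sqrt{6^nW}$. Then $m\ge1$ and $3^m2^{n-m}\le\frac32\sqrt{6^nW}$.

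Using the recurrence for subcube tables, tabulate $\widetilde f$ on

$$
\prod_{i\le m}\{0,1,r_i\}\times\{0,1\}^{n-m}
$$

in $O^*(3^m2^{n-m})$ time. A fingerprint at $S$ is an explicit linear combination of $2^{|\{m+1,\dots,n\}\setminus S|}$ entries. These numbers sum to $2^m3^{n-m}$ over all $S$. Up to a polynomial factor, Lemma 8 therefore takes time

$$
W\,2^m3^{n-m}=\frac{6^nW}{3^m2^{n-m}}\le\sqrt{6^nW}.\qquad∎
$$

### 5.2 Lower Bounds

*Proof of Theorem 5.* Let $\mu$ be a uniformly random collection of $m$ disjoint pairs of variables, and let $z\in\{0,1\}^n$ be uniform and independent of $\mu$. Define $f_{\mu,z}(x)=1$ if and only if

- $x_i+x_j=z_i+z_j$ for every pair $\{i,j\}\in\mu$, and
- $x_i=z_i$ for every unpaired $i$.

Reading the members of each pair consecutively gives an OBDD of size $n+m+2$. For fixed $\mu$, each point belongs to the support with probability $p=2^{m-n}$.

Consider an algorithm limited to $Q$ queries, and compare its runs on $f_{\mu,z}$ and on the zero function. For a classical algorithm, the runs differ with probability at most $Qp$. For a quantum algorithm, we use the hybrid argument [5]. Let $\psi_\ell$ be the state before query $\ell$ in the run on the zero function, and let $\Pi$ project onto queries in the support of $f_{\mu,z}$. The two final states have Euclidean distance at most $2\sum_\ell\|\Pi\psi_\ell\|$. Since $\mathbb E_z\|\Pi\psi_\ell\|^2=p$, the expected total variation distance between the outputs is at most $2Q\sqrt p$.

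The output on the zero function is independent of $(\mu,z)$. Suppose that every fixed ordering is a valid answer with probability $o(1)$. Then success probability $2/3$ requires $Q=\Omega(1/p)$ classically and $Q=\Omega(1/\sqrt p)$ quantumly. It remains to check this supposition for each item.

For item 1, take $m=1$. If the paired variables are $\delta$ positions apart, then $\delta$ levels of the OBDD have two nodes and the other levels have one. The size is $n+\delta+2$. Hence a fixed ordering is optimal exactly when the pair is consecutive, which has probability $2/n$.

For item 2, take $m=\lceil4d\log_2n\rceil+1$, so that $s(f_{\mu,z})\le2n$ for large $n$. Fix an ordering, and let $P$ be its prefix of size $\lfloor n/2\rfloor$. Call a pair *split* if exactly one of its members lies in $P$. When the pairs are drawn one at a time, each is split with conditional probability at least

$$
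\frac{2(\lfloor n/2\rfloor-2m)^2}{n^2}\ge\frac13.
$$

By a Chernoff bound, at least $m/4$ pairs are split with probability $1-o(1)$.

Start from the assignment $z_P$ and flip the members in $P$ of any subset of the split pairs. The resulting subfunctions have nonempty, pairwise disjoint supports. Thus $w_{f_{\mu,z}}(P)\ge2^{m/4}>n^d$, and by Lemma 6 the ordering is not a valid answer. Since $2^m=n^{O(1)}$, the claim follows. ∎

## 6 Conclusion

We have shown that, in the QRAM model, a minimum OBDD of size $s$ can be found from an oracle in $O^*(1.784^ns^3)$ quantum time. For $s\le2^{n/20}$, this is faster than any classical oracle algorithm. For functions with polynomial-size OBDDs, finding some polynomial-size OBDD takes $2^{n/2}$ quantum time and $2^n$ classical time, and both bounds are tight up to polynomial factors.

Three questions remain. First, can exact minimization be done in $O^*(2^{n/2}s^{O(1)})$ quantum time? By Theorem 2, it suffices to achieve this when the input is an OBDD of size $O(ns^4)$. More generally, any quantum reordering algorithm with base $\gamma\ge\sqrt2$ and polynomial dependence on the input size transfers to oracle input with the same base.

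Second, what is the right dependence on $s$? The exponent in Theorem 2 is large, whereas $O^*(\sqrt{2^ns})$ queries suffice if time is ignored [20].

Finally, our methods gain nothing when $s$ is close to $2^n$. The worst-case classical and quantum complexities of the problem remain open.
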